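# Inside-Outside Computation Is Belief Propagation: Cubic Junction Trees for Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato showed that belief propagation (BP) on a junction tree is a special case of generalized inside-outside (IO) computation on an explanation graph. We prove the converse and determine its cost. For every probabilistic context-free grammar, the parse trees of length $n$ are described by a Bayesian network whose junction tree has $O(n^3)$ table entries, zeros included. Ordinary BP therefore matches the IO algorithm up to a constant factor. For arbitrary explanation graphs whose proofs have at most $d$ leaves, the number of nonzero entries needed is, in the worst case, $d^{\alpha+o(1)}$ times the size of the graph. Here $\alpha\in[1.728,1.894]$ is the exponent of minor-universal binary trees.

## 1 Introduction

Exact inference uses BP on a junction tree for Bayesian networks (BNs), and the IO algorithm [Baker, 1979] for probabilistic context-free grammars (PCFGs). The two agree on hidden Markov models [Smyth *et al.*, 1997]. Sato [2007] extended this agreement in one direction: BP on any junction tree is the generalized IO computation for a suitable PRISM program.

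The other direction looks unpromising. A junction tree has one shape, while the shape of a parse tree is random. Sato notes that the direct encoding of a PCFG as a BN [Pynadath and Wellman, 1996] cannot be expected to give polynomial-time inference, and attributes the efficiency of PRISM to value-dependent sharing and to the removal of zeros. The same difficulty motivated case-factor diagrams [McAllester *et al.*, 2004].

We determine how much these two devices gain over junction trees.

1. Every explanation graph has a junction tree whose collect messages are its inside probabilities and whose distribute messages add up to its outside probabilities (Theorem 3.1).
2. For a fixed PCFG the cubic bound needs neither device. The grammar has a BN whose full junction tree tables contain $O(n^3)$ entries (Theorem 3.2).
3. In general the gain is polynomial, and its exponent is that of minor-universal binary trees (Theorems 4.1 and 4.2). The lower bound is unconditional and allows arbitrary hidden variables.

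Our BN has no variable for "the $i$-th word". Its leaves generate words together with their positions, and a sentence is entered by zeroing the table entries that disagree with it. Some such change is necessary, since one variable per word can force exponential size (Proposition 3.2).

A simulation of some polynomial size follows from complexity theory. Acyclic queries are complete for LOGCFL [Gottlob *et al.*, 2001], and tree-shaped constraint problems and tensor formulas capture VP [Mengel, 2011; Capelli *et al.*, 2012]. The latter results pass through depth reduction [Valiant *et al.*, 1983] and turn size $s$ into $s^{O(1)}$. We avoid depth reduction by placing all proofs in one universal tree. That idea is due to Hrubeš *et al.* [2010], and the tree in Section 3 is essentially that of Gawrychowski and Łopuszański [2017]. To our knowledge, the cubic bound, the message identities and the matching exponents are new.

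Section 2 fixes notation. Section 3 gives the construction and treats PCFGs. Section 4 treats the general case.

## 2 Background

### 2.1 Junction trees

A *junction tree* $T$ is a rooted tree in which each node has a set of finite-valued variables and a table indexed by their values. The nodes containing any given variable form a connected set. Each table entry is a *term*, that is, a nonnegative constant times a possibly empty product of model parameters. Without such a restriction, one entry could hold the whole answer.

A *configuration* assigns values to all variables. Its *weight* is the product of the entries it selects, and it is *live* if none of them is the zero term. Let $Z_T$ be the total weight.

Suppose that $X$ is the separator of an edge. BP without normalization computes the collect message $\mu_X(x)$, which is the total weight of the part below the edge given $X=x$. It also computes the distribute message $\nu_X(x)$, the corresponding weight of the remaining part. Their product is the total weight of the configurations with $X=x$.

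We write $\mathrm{tab}(T)$ for the number of table entries and $\mathrm{supp}(T)$ for the number of nonzero ones. In the trees we construct, each node has at most three neighbours, so BP takes $O(\mathrm{tab}(T))$ arithmetic operations.

We often specify a tree by giving each edge a variable and each node a list of *moves*. A move consists of a weight and values for the incident edge variables. The node contains these variables and a private variable naming the move, and its table has one nonzero entry per move.

### 2.2 Explanation graphs

An *explanation graph* [Sato and Kameya, 2001] is an acyclic system of definitions of atoms, with a top goal $G$. We call each disjunct of a definition a *rule*. A rule $r$ has a head, a body of defined atoms, and a nonzero term $w_r$. In PRISM, $w_r$ is the product of the probabilities of the random switch outcomes (`msw` atoms) in the disjunct.

A *proof* of $A$ consists of a rule with head $A$ and proofs of its body atoms. Its weight is the product of its terms. We discard atoms and rules that occur in no proof of $G$.

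The quantity $\mathrm{inside}(A)$ is the total weight of the proofs of $A$. It is the probability of $A$ when disjuncts are exclusive and conjuncts are independent. The quantity $\mathrm{outside}(A)$ is the derivative of $\mathrm{inside}(G)$ with respect to $\mathrm{inside}(A)$. By the chain rule,

$$\mathrm{inside}(A)\,\mathrm{outside}(A)=\sum_{\text{proofs }\pi\text{ of }G}\mathrm{weight}(\pi)\cdot\#\{\text{occurrences of }A\text{ in }\pi\}.\tag{1}$$

The *rank* $|A|$ is the largest number of leaves in a proof of $A$. By splitting long bodies and padding short ones with an atom `true`, we may assume that each body has zero or two atoms, and that empty bodies occur only for heads of rank 1. This changes the sizes of the graph and of its proofs by constant factors.

We write a binary rule as $A\Leftarrow B\wedge C$ with $|B|\ge|C|$, and call $B$ *heavy* and $C$ *light*. Since $|A|\ge|B|+|C|$,

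$$|C|\le\min\bigl(|A|-|B|,\ \lfloor |A|/2\rfloor\bigr).\tag{2}$$

Throughout, $s\ge2$ is the number of rules and $d=|G|$.

### 2.3 Universal trees and in-place programs

In a *binary tree* each internal node has two children. An *embedding* of a binary tree into a rooted tree maps any two siblings to incomparable nodes whose lowest common ancestor is the image of their parent.

Let $u(k)$ be the least number of leaves of a rooted tree into which every binary tree with $k$ leaves embeds. Put

$$\alpha=\liminf_{k\to\infty}\frac{\log u(k)}{\log k}.$$

We use two published results.

**Fact 2.1** [Gawrychowski and Łopuszański, 2017]. *We have $u(k)=\Omega(k^{1.728})$ and $u(k)=O(k^{1.894})$.*

**Fact 2.2** [Burckel *et al.*, 2014, Theorem 13]. *Every map $\{0,1\}^b\to\{0,1\}^b$ is computed by $4b-3$ assignments, each of which overwrites one bit with a function of the $b$ current bits.*

## 3 The generalized IO computation as belief propagation

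### 3.1 Two lists of capacities

Let $R(0)$ and $L(1)$ be empty lists. Using commas for concatenation, define

$$R(k)=R(\lfloor (k-1)/2\rfloor),\ k,\ R(\lceil (k-1)/2\rceil),$$
$$L(m)=L(p),\ \lfloor m/2\rfloor,\ R(m-p-1),\qquad p=\lfloor 0.7m\rfloor .$$

Then $R(k)$ has $k$ entries, and $L(m)$ has $m-1$ entries, all between $1$ and $m/2$.

**Lemma 3.1**

(a) *Any $j$ consecutive entries of $R(k)$ include one that is at least $j$. For $c>1$, we have $\sum_{x\in R(k)}x^c\le k^c/(1-2^{1-c})$.*

(b) *If $1\le a<b\le m$, then $L(m)$ has an entry at least $\min(b-a,\lfloor b/2\rfloor)$ at some position $t$ with $a\le t<b$.*

(c) *For $c\ge1.9$, we have $\sum_{x\in L(m)}x^c\le0.99\,m^c$.*

(Proof) (a) The $j$ entries either include the central entry $k$ or lie in one half, where induction applies. At recursion depth $i$ there are at most $2^i$ entries, each at most $k/2^i$. This gives the sum.

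(b) If $b\le p$, use induction. If $a\le p<b$, take $t=p$. If $p<a$, use (a).

(c) Since $x\le m$, it suffices to take $c=1.9$. We have $m-p-1\le0.3m$. By induction and (a), the sum divided by $m^c$ is at most

$$0.99\cdot0.7^c+0.5^c+\frac{0.3^c}{1-2^{1-c}}\le0.99\cdot0.508+0.268+0.219<0.99.$$

Q.E.D.

### 3.2 A junction tree for an explanation graph

We define a tree $J(m)$ recursively. Its *spine*, of *capacity* $m$, is a path consisting of a *base* node followed upwards by *gates* $1,\dots,m-1$. The edge above the base carries a variable $X_1$, and the edge above gate $t$ carries $X_{t+1}$. These variables range over the atoms of rank at most $m$ and an extra value `nil`. We call $X_m$ the *output*.

Let $c_t$ be the $t$-th entry of $L(m)$. Gate $t$ has, as a side tree, a fresh copy of $J(c_t)$, whose output we call $Y_t$.

Assign each rule $A\Leftarrow B\wedge C$ with $|A|\le m$ to exactly one gate $t$ such that

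$$|B|\le t<|A|,\qquad |C|\le c_t.\tag{3}$$

Such a gate exists by Eq. 2 and Lemma 3.1(b). The moves are as follows.

- The base sets $X_1=\mathtt{nil}$ with weight 1, or sets $X_1=A$ with weight $w_r$ for a rule $r$ with head $A$ and empty body.
- Gate $t$ may *copy* any value $V$. It then sets $(X_t,Y_t,X_{t+1})=(V,\mathtt{nil},V)$ with weight 1.
- Gate $t$ may *apply* a rule $r:A\Leftarrow B\wedge C$ assigned to it. It then sets $(X_t,Y_t,X_{t+1})=(B,C,A)$ with weight $w_r$.

For example, $L(4)=(1,2,1)$. In a chart for four words, gate 1 joins two single words. Gate 2 joins a two-word phrase to one or two further words, and gate 3 joins a three-word phrase to one word. The balanced bracketing uses gates 1 and 2 and is copied by gate 3. The other four bracketings use all three gates.

Call a tree with an output variable *$m$-complete* if it has two properties:

- exactly one live configuration has output `nil`, and its weight is 1;
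- for each $A$ with $|A|\le m$, the live configurations with output $A$ are in weight-preserving bijection with the proofs of $A$.

**Proposition 3.1** *The tree $J(m)$ is $m$-complete. Under the bijection, the occurrences of an atom $A'$ in a proof correspond one-to-one to the spines, including those in side trees, on which $X_{|A'|}=A'$.*

(Proof) We use induction on $m$. Output `nil` forces every gate to copy `nil`, and forces `nil` at the base and in every side tree.

A live configuration with output $A$ uses a rule $r_0$ at the base and applies rules $r_1,\dots,r_e$ along the spine. The head of each is the heavy atom of the next. By induction, the side trees at those gates hold proofs of the light atoms, and all other side trees are in their `nil` configuration. This describes a proof of $A$ with the same weight.

Conversely, a proof of $A$ consists of its heavy path $r_0,\dots,r_e$, with heads $A_0,\dots,A_e=A$, and proofs of the light atoms. For $i\ge1$, rule $r_i$ is available only at its assigned gate $t_i$. Eq. 3 gives

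$$t_i<|A_i|\le t_{i+1},$$

where $t_0=0$ and $t_{e+1}=m$. The gates therefore occur in the right order, and their side trees have enough capacity. So exactly one configuration describes the proof.

In that configuration $X_t=A_i$ exactly when $t_i<t\le t_{i+1}$, and this range contains $|A_i|$. Every occurrence of an atom lies on exactly one heavy path, which proves the last claim. Q.E.D.

Let $T_G$ be $J(d)$ with a root node that forces the output to be $G$. For a spine $S$ of $T_G$, write $m_S$ for its capacity and $\mu_{S,k},\nu_{S,k}$ for the messages on its variable $X_k$. Applying Lemma 3.1(c) at each depth of the recursion gives

$$\sum_S m_S^c\le100\,d^c\qquad(c\ge1.9).\tag{4}$$

Let $a(m)$ count the atoms of rank at most $m$, and let $s(m)$ count their rules.

**Theorem 3.1** *We have $Z_{T_G}=\mathrm{inside}(G)$. For every atom $A$ of rank $k$,*

$$\mu_{S,k}(A)=\mathrm{inside}(A)\quad\text{whenever }m_S\ge k,\qquad\sum_{S:\,m_S\ge k}\nu_{S,k}(A)=\mathrm{outside}(A).$$

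*Moreover $\mathrm{supp}(T_G)=O(sd^{1.9})$. If $s(m)+m\,a(m)\le N(m/d)^2$ for all $m\le d$, then $\mathrm{supp}(T_G)=O(N)$.*

(Proof) The value of $Z_{T_G}$ follows from Proposition 3.1. By the proof of that proposition, a spine has output $A$ exactly when $X_k=A$ and all later gates copy. Hence $\mu_{S,k}(A)=\mathrm{inside}(A)$.

By the last claim of the proposition, $\sum_S\mu_{S,k}(A)\nu_{S,k}(A)$ equals the right side of Eq. 1. Cancelling the nonzero polynomial $\mathrm{inside}(A)$ gives the outside identity.

A spine of capacity $m$ has at most $s(m)+m(a(m)+1)$ moves. The two size bounds follow from Eq. 4 with $c=1.9$ and $c=2$. Q.E.D.

Consider a PCFG $\Gamma$ in Chomsky normal form with $|\Gamma|$ productions. Its chart for length $n$ has atoms $A(i,j)$ of rank $j-i$, where $0\le i<j\le n$. It has a binary rule for each binary production and each triple of positions. We include a rule with empty body for each position and each production $A\to a$, so that the chart covers all sentences of length $n$. Then $s(m)=O(|\Gamma|nm^2)$ and $a(m)=O(|\Gamma|nm)$.

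**Corollary 3.1** *For this chart, $\mathrm{supp}(T_G)=O(|\Gamma|n^3)$, with an absolute constant.*

### 3.3 Full tables

Corollary 3.1 counts only nonzero entries. We now arrange for the full tables to be equally small. In the resulting trees, a variable with $N$ values is stored as $\lceil\log_2N\rceil$ binary variables, and unused codes have weight zero.

**Lemma 3.2** *Let $X$ and $Y$ have at most $N\ge2$ values, and let $f$ map values of $X$ to values of $Y$. There is a chain of nodes with $O(N\log N)$ entries in total, all 0 or 1, that has $X$ at one end and $Y$ at the other. Each value $x$ of $X$ extends to exactly one live configuration of the chain, and that configuration has $Y=f(x)$.*

(Proof) Pad the codes with zeros to $b=\lceil\log_2N\rceil$ bits and apply Fact 2.2. Append $b$ trivial assignments so that every bit is overwritten at least once.

Each assignment creates a new variable. Its node contains the $b$ current bits and the new one, and checks the assignment with a table of $2^{b+1}$ entries. The first node also checks that the padding bits are zero. Each variable occupies an interval of the chain. Q.E.D.

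Consider a node with at most $N$ moves and at most three edge variables, each having at most $N$ values. We can replace it by a central table listing the weights of the moves, joined by one chain to each edge variable. This costs $O(N\log N)$ entries and preserves live configurations and their weights. We call this *expanding* the node.

Expanding every node of $T_G$ would give $O(n^3\log n)$ entries for a fixed PCFG. The next theorem removes the logarithm.

### 3.4 A cubic Bayesian network for a PCFG

**Theorem 3.2** *Fix a PCFG in Chomsky normal form. For each length $n\ge2$ of positive probability, there is a BN on binary variables with a junction tree $T_n$, both depending only on the grammar and $n$, such that the following hold.*

(a) *$\mathrm{tab}(T_n)=O(n^3)$. In particular, the treewidth is at most $3\log_2n+O(1)$.*

(b) *The assignments of positive probability correspond one-to-one to the parse trees of length $n$. Their distribution is that of the PCFG conditioned on length $n$.*

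(c) *Any sentence $w$ of length $n$ can be entered by setting table entries to zero. BP then yields $P(w\mid\text{length }n)$ and the posterior probability of every production at every position, in $O(n^3)$ operations.*

(Proof) Put $\ell=\lceil\log_2n\rceil$. We rebuild each spine of capacity $m$ with

$$O(nm^2+nm\ell^6)\tag{5}$$

entries, preserving live configurations and weights. By Eq. 4, the total is then $O(n^3+n^{2.9}\ell^6)=O(n^3)$.

Ranks in a chart are additive. So by Eq. 3, a rule at gate $t$ has light rank at most $c_t$, heavy rank in $(t-c_t,t]$, and head rank in $(t,t+c_t]$.

Call gate $t$ *long* if $c_t>\ell$ and *short* otherwise. The list $R(k)$ has at most $2k/\ell$ entries above $\ell$. By induction $L(m)$ has at most $4m/\ell$, since $4\cdot0.7+0.5+0.6\le4$. By Lemma 3.1(b), any $2\ell+1$ consecutive gates include a long one. The short gates therefore form at most $4m/\ell+1$ runs, each of length at most $2\ell$.

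*Long gates.* Divide the sentence positions into blocks of $\ell$ consecutive positions. A rule involves three positions: the split point $j$, the other end $i$ of the heavy span, and the other end $k$ of the light span. Its *tile* $\tau$ records the production, the side of the heavy atom, and the blocks of $i,j,k$.

Let $i',j',k'$ be the offsets within those blocks. The rule is determined by $(\tau,i',j',k')$, and its heavy atom, light atom and head are functions of

$$(\tau,i',j'),\qquad(\tau,j',k'),\qquad(\tau,i',k')\tag{6}$$

respectively. At gate $t$ there are $O(n/\ell)$ choices for the block of $j$, and then $O(c_t/\ell)$ choices for each of the other two blocks.

Encode the move that copies $A(i,j)$ in the same way, with $k=j$ and with a special tile recording $A$ and the two blocks. On special tiles the light value is `nil`. Copying `nil` gets one more tile. Since $m>\ell$, the number of tiles is

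$$N=O(nc_t^2/\ell^3+nm/\ell^2).$$

Replace the gate by a table over $(\tau,i',j',k')$ that holds the weight of the encoded move, or zero if there is none. Join the three tuples in Eq. 6 to the three edge variables by the chains of Lemma 3.2, extending the functions arbitrarily where they are undefined.

The table has $O(N\ell^3)$ entries, and the chains have $O((N\ell^2+nm)\ell)$. Both quantities are $O(nc_t^2+nm\ell)$. There are $O(m/\ell)$ long gates and $\sum_tc_t^2\le m^2$, so the long gates cost $O(nm^2)$ in total.

*Short gates.* We move each run into a side branch, so that values which merely pass through it are handled once.

Consider a run of gates $a,\dots,b$. The heavy atoms and heads of its rules have ranks in $W=(a-\ell,b+\ell]$. Call a pair of atoms $(B,A)$ *admissible* if both ranks lie in $W$ and the span of $A$ contains that of $B$. There are $O(n\ell^3)$ admissible pairs.

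The edge variables of the new branch range over admissible pairs and `nil`. The branch starts at a leaf that chooses `nil` or a pair $(B,B)$, with weight 1. Gates $a,\dots,b$ follow, with their side trees. They copy `nil`, and they act as before on the second component of a pair. Call the output of the branch $Y$.

On the spine, replace the run by one node whose moves have weight 1 and are

$$(X_a,Y,X_{b+1})=(B,(B,A),A)\quad\text{or}\quad(V,\mathtt{nil},V).$$

Here $(B,A)$ is admissible, and $V$ is `nil` or has rank outside $W$.

In the original run, such a value $V$ can only be copied. A value $B$ with rank in $W$ can only become an atom $A$ for which $(B,A)$ is admissible. Hence live configurations and their weights are preserved.

The new spine node has $O(nm+n\ell^3)$ moves. Each of the $O(\ell)$ branch nodes has $O(n\ell^4)$ moves. Expanding all of them costs $O(nm\ell+n\ell^6)$ per run, and expanding the base costs $O(nm\ell)$. Summing over the runs proves Eq. 5.

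*The network.* The resulting tree gives each parse tree its PCFG probability. After normalization, the junction tree property gives

$$P(x)=\prod_vP\bigl(x_{v\setminus\mathrm{parent}(v)}\mid x_{v\cap\mathrm{parent}(v)}\bigr).$$

Applying the chain rule within each factor gives a BN whose families lie inside the nodes of the same tree. This proves (a) and (b).

In a live configuration, each sentence position is generated by exactly one base move. To enter $w$, zero the entries for base moves that generate a word other than $w_i$ at position $i$. A production at given positions occurs at most once in a parse. Its posterior is therefore the sum of the posterior marginals of the entries that apply it. This proves (c). Q.E.D.

The next proposition explains why direct encodings fail. Its proof is the classical shifting argument from VLSI lower bounds [Lipton and Sedgewick, 1981].

**Proposition 3.2** *Take a PCFG whose sentences are the strings $\#^i z\,\#^j$ with $z$ a nonempty palindrome over $\{a,b\}$. Suppose that a junction tree $T$ has variables $W_1,\dots,W_n$, with $n\ge2$, whose marginal is the distribution of sentences of length $n$. Then $\mathrm{supp}(T)\ge2^{n/9}$.*

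(Proof) Assign each $W_i$ to a node containing it. Choose a node $v$ such that each component of $T-v$ receives at most $n/2$ words. Divide these components, and the individual words assigned to $v$, into two groups with at least $n/3$ words each.

At least $2n^2/9$ pairs $(i,j)$ have $i$ in the first group and $j$ in the second. At least $n/9$ of them have the same sum $\sigma$, and these pairs are disjoint.

Place a palindrome on the largest interval symmetric about $\sigma/2$, and vary its letters on these pairs only. This gives at least $2^{n/9}$ sentences. Choose a live configuration for each. If two of them used the same entry at $v$, we could take the first group from one and the second group from the other. The result would be live, but its string would not be a sentence. Q.E.D.

## 4 The cost of the conversion in general

### 4.1 Upper bound

We cannot simply substitute an optimal universal tree for $J(d)$. Each proof must be counted once, and local tables must enforce this. We therefore use an optimal tree of constant size recursively.

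**Theorem 4.1** *For every $c>\alpha$, every explanation graph has a junction tree $T$ whose live configurations are in weight-preserving bijection with the proofs of $G$, and for which $\mathrm{supp}(T)=O_c(sd^c)$. There is also such a tree with $\mathrm{tab}(T)=O_c(sd^c\log s)$.*

(Proof) Put $\kappa=1/(1-2^{1-c})$. Since $c>\alpha$, we can fix $k>3$ such that

$$u(k)(1+\kappa)(3/k)^c\le1/2.$$

Let $H$ be a tree attaining $u(k)$. Suppressing nodes with one child and splitting nodes with more than two makes $H$ binary. For each ordered binary tree $\sigma$ with at most $k$ leaves, fix an embedding into $H$ that sends leaves to leaves. The embedding need not preserve the order.

We construct an $m$-complete tree $J^*(m)$. For $m<k$, use $J(m)$. Otherwise put $h=\lceil2m/k\rceil$, so that $2\le h\le3m/k$. The *level* of an atom $A$ with $|A|\le m$ is $\lfloor|A|/h\rfloor$, which is at most $k/2$. A rule whose head has positive level is binary. Call it *quiet* if its heavy atom has the same level as its head, and *loud* otherwise.

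Define the *skeleton* of a proof as follows.

- If the head has level 0, the skeleton is a single leaf.
- If the last rule is quiet, it is the skeleton of the heavy subproof.
- If the last rule is loud, it is a root joined to the skeletons of the heavy and light subproofs, in that order.

At level $\lambda$ the skeleton has at most $\max(1,2\lambda)$ leaves. To see this by induction, consider a loud rule with body levels $\lambda_1\ge\lambda_2$. If $\lambda_2\ge1$, use $\lambda_1+\lambda_2\le\lambda$. If $\lambda_2=0$, use $\lambda_1<\lambda$. So every skeleton has at most $k$ leaves.

To build $J^*(m)$, attach a copy of $J^*(h)$ below each leaf of $H$. Immediately above each internal node of $H$, insert a chain of gates $1,\dots,h-1$. Gate $t$ has the side tree $J^*(c_t)$, where $c_t$ is now the $t$-th entry of $R(h-1)$.

A quiet rule $A\Leftarrow B\wedge C$ has residues $a=|B|\bmod h$ and $b=|A|\bmod h$ with $|C|\le b-a$. Using Lemma 3.1(a), assign it to one position $t\in(a,b]$ with $c_t\ge|C|$.

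All the new nodes share a variable $\sigma$, whose value is `nil` or an ordered binary tree with at most $k$ leaves. The value `nil` has empty image in $H$. Given $\sigma$, the moves are as follows.

- A leaf of $H$ in the image of $\sigma$ passes up an atom of level 0. Every other leaf passes up `nil`.
- The image of an internal node of $\sigma$ applies a loud rule, taking the heavy atom from the side prescribed by the embedding. The gates in its chain copy or apply their assigned quiet rules.
- All other nodes only copy. A node of $H$ copies from the child that has part of the image below it, and demands `nil` from the other child. If neither child has, it demands and passes `nil`.

By induction, a live configuration with $\sigma\ne\mathtt{nil}$ describes a proof with skeleton $\sigma$. Conversely, a proof determines $\sigma$, and hence the positions of the loud rules of its skeleton. The quiet rules directly above a given loud rule have increasing residues, so their assigned gates increase. Thus the proof has exactly one configuration, and $J^*(m)$ is $m$-complete.

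The number of nodes $F(m)$ satisfies

$$F(m)\le O_k(m)+u(k)\Bigl(F(h)+\sum_{x\in R(h-1)}F(x)\Bigr).$$

If $F(x)\le Cx^c$ for $x<m$, then the second summand is at most $Cu(k)(1+\kappa)h^c\le Cm^c/2$. Hence $F(m)=O_c(m^c)$.

Each node has $O_k(s)$ moves, so forcing the output of $J^*(d)$ to be $G$ gives the first bound. For the second, regard $\sigma$ as part of the edge variables between new nodes and expand every node. Q.E.D.

### 4.2 A hard explanation graph

**Theorem 4.2** *For every $k\ge2$ there is an explanation graph with $d=O(k\log k)$ and $s=k^{O(1)}$, satisfying the exclusiveness and independence conditions, with the following property. Every junction tree $T$ such that $Z_T=\mathrm{inside}(G)$ for all distributions of the switches has*

$$\mathrm{supp}(T)\ge u(k)\,s/4\ge s\,d^{\alpha-o(1)}.$$

The tree $T$ may have any shape and any variables, and it may exploit the fact that probabilities sum to one. The proof occupies the rest of this section.

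Put $U=u(k)$ and choose, in this order:

- an integer $g=O(\log k)$ with $kU(3/4)^{g-1}\le1/8$, and $M=2gk$;
- a prime $p$ with $128gkU\le p\le256gkU$;
- $q=4Up^2(2Mp)^3$ and $Q=(2Mp)^3q$.

All these numbers are polynomial in $k$.

A *frame* is a pair $f=(\delta,\varepsilon)\in\mathbb F_p^2$. It determines $M$ disjoint lines

$$\Lambda_e=\{(z,\delta z+\varepsilon+e):z\in\mathbb F_p\},\qquad1\le e\le M.$$

Given the frame, there are $3M$ *coordinates*, with ranges

$$x_{2e-1}\in\Lambda_e\times[q],\qquad x_{2e}\in[q],\qquad t_e\in[Q].$$

The graph is a chart over the positions $1,\dots,2M$. Omitting trial numbers from `msw` atoms, its definitions are

$$\begin{aligned}
G&\Leftrightarrow\bigvee_{f,x_1,x_{2M}}\mathtt{msw}(\mathtt{top},(f,x_1,x_{2M}))\wedge D_f(1,2M,x_1,x_{2M})\wedge\mathtt{true},\\
D_f(i,l,x_i,x_l)&\Leftrightarrow\bigvee_{i<j<l}\ \bigvee_{x_j}\mathtt{msw}(\mathtt{tri}(f,i,l,x_i,x_l),(j,x_j))\\
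&\qquad\qquad\wedge D_f(i,j,x_i,x_j)\wedge D_f(j,l,x_j,x_l)\qquad(l\ge i+2),\\
E(a,b)&\Leftrightarrow\bigvee_{t\in[Q]}\mathtt{msw}(\mathtt{ear}(a,b),t)\qquad(a\in\mathbb F_p^2\times[q],\ b\in[q]).
\end{aligned}$$

Here $D_f(2e-1,2e,a,b)$ stands for $E(a,b)$, and $D_f(2e,2e+1,\cdot,\cdot)$ stands for `true`. Each switch also has one *spare* value that the graph never mentions. The parameters of the other values are called *ordinary*.

Distinct disjuncts use distinct values of one switch, so they are exclusive. Conjuncts depend on disjoint sets of switches, because their intervals do not overlap and the lines of a frame are disjoint. So they are independent.

The rank is $d=2M$. The atoms $E$ have $N=p^2q^2Q$ rules, one for each ordinary ear parameter. There are at most $p^2(2M)^3(pq)^3=N$ other rules. Hence $s\le2N$.

Suppose, for a contradiction, that $T$ computes $\mathrm{inside}(G)$ and has $\mathrm{supp}(T)<Us/4$. Then

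$$\mathrm{supp}(T)<UN/2.\tag{7}$$

### 4.3 A small junction tree must preserve proof shapes

A *type* is a frame together with a triangulation of the polygon $1,\dots,2M$. The monomials of $\mathrm{inside}(G)$ correspond one-to-one to choices of a type and of values for the coordinates.

Each monomial has one parameter for each of $3M-1$ *places*. These are the top place $\{x_1,x_{2M}\}$, the $2M-2$ triangles, and the $M$ *ears* $\{x_{2e-1},t_e,x_{2e}\}$. Within a type, a parameter identifies its place and the values of that place's coordinates.

Join two coordinates when they share a place. The resulting *coordinate graph* is a triangulated polygon with boundary $x_1,t_1,x_2,x_3,t_2,\dots,x_{2M}$.

Replace each spare parameter by one minus the sum of the other parameters of its switch. Then $Z_T=\mathrm{inside}(G)$ becomes a polynomial identity in the ordinary parameters.

The lowest-degree part of the weight of a live configuration is a positive constant times the product of its ordinary parameters. Such parts cannot cancel at the least degree that occurs. So every live configuration contains at least $3M-1$ ordinary parameters, counted with multiplicity. Those with exactly $3M-1$, which we call *minimal*, yield precisely the monomials of $\mathrm{inside}(G)$.

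Fix one minimal configuration for each monomial. The parameter of each place occurs at one node of $T$, which we call the *location* of the place. For a coordinate $\xi$, let $T[\xi]$ be the smallest subtree connecting the locations of the places that contain $\xi$. The *bag* of a node $v$ is $\{\xi:v\in T[\xi]\}$. These bags form a tree decomposition of the coordinate graph.

Call the monomial *good* if every bag has at most three coordinates.

**Lemma 4.1** *In each type, at least $7/8$ of the monomials are good.*

(Proof) Take two chosen configurations of the same type that use the same entry at a node $v$. Exchange their parts on one component of $T-v$. Both results are live, and together they contain $2(3M-1)$ ordinary parameters. So both are minimal.

Their top and triangle parameters come from the given type. Hence both have that type and contain each place exactly once. It follows that the two original configurations locate the same places in each component of $T-v$.

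A coordinate belongs to the bag of $v$ exactly when it lies in a place located at $v$, or in two places located in different components. So the two configurations have the same bag at $v$.

They also agree on the value of each coordinate in that bag. If the coordinate lies in a place located at $v$, the common entry shows its value. Otherwise, exchange one of the two components in which it occurs. The resulting monomial mentions the coordinate in a parameter from each configuration, so the two values are equal.

Every coordinate has at least $q$ values. An entry whose bag has four or more coordinates is therefore used by at most a fraction $q^{-4}$ of the monomials of the type. By Eq. 7, the fraction that are not good is less than $UN/(2q^4)=1/8$. Q.E.D.

Let $Y$ be an ordered binary tree with leaves $1,\dots,M$. A node with leaves $i,\dots,j$ defines the chord $(2i-1,2j)$. These chords do not cross, so we can fix a triangulation $\Delta_Y$ containing them. Write $T_v$ for the subtree of $T$ rooted at $v$.

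**Lemma 4.2** *Take a good monomial with triangulation $\Delta_Y$, and let $v_e$ be the location of ear $e$. For a node $y$ of $Y$, let $\psi(y)$ be the lowest common ancestor of the $v_e$ with $e$ below $y$. Then the $v_e$ are distinct, and $\psi$ is an embedding on at least one of the two subtrees at the root of $Y$.*

(Proof) The coordinate graph has $3M$ vertices and $6M-3$ edges, the maximum for treewidth two. Two coordinates that share a bag must therefore be adjacent, since otherwise we could add an edge between them.

Let $y$ be a non-root node of $Y$. Deleting the ends of its chord splits the boundary of the coordinate graph into two paths with no edge between them. One path contains the $t_e$ with $e$ below $y$, and the other contains the remaining $t_e$.

Take the union of the subtrees $T[\xi]$ along each path. This gives two disjoint connected subsets of $T$. The first contains the locations of the ears below $y$, and hence contains $\psi(y)$. The second contains the locations of all other ears. Taking $y$ to be a leaf shows that the $v_e$ are distinct.

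Let $y_1,y_2$ be the children of the root. Their images are distinct, so we may assume that $\psi(y_2)\notin T_{\psi(y_1)}$. Let $y$ lie in the subtree of $y_1$. The second connected set for $y$ avoids $\psi(y)$ and contains $\psi(y_2)$, which is outside $T_{\psi(y)}$. So that set is disjoint from $T_{\psi(y)}$.

Thus $T_{\psi(y)}$ contains the locations of exactly the ears below $y$. Siblings in the subtree of $y_1$ therefore have incomparable images, whose lowest common ancestor is the image of their parent. Q.E.D.

### 4.4 Proof of Theorem 4.2

For an ordinary ear parameter $\eta$, let $S(\eta)$ be the set of nodes having an entry in which $\eta$ is the only ordinary ear parameter. By Eq. 7, the average of $|S(\eta)|$ is less than $U/2$.

Let $\beta(v)$ be the fraction of the $N$ parameters $\eta$ for which $S(\eta)$ meets $T_v$. For every set $\mathcal A$ of pairwise incomparable nodes,

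$$\sum_{v\in\mathcal A}\beta(v)<U/2.\tag{8}$$

Call $v$ *popular* if $\beta(v)\ge1/2$. Ancestors of popular nodes are popular. By Eq. 8, the popular nodes form a possibly empty tree with fewer than $U=u(k)$ leaves. Hence some binary tree $Y_0$ with $k$ leaves does not embed in it.

Form $Y$ by joining two copies of $Y_0$ and replacing each leaf by a binary tree with $g$ leaves, called a *gadget*. Draw a monomial with triangulation $\Delta_Y$ by choosing the frame uniformly and then the coordinates uniformly. Let $\eta_e$ be the parameter of ear $e$. Given the frame, the $\eta_e$ are independent.

Fix an unpopular node $v$. Let $\beta_e$ be the probability, given the frame, that $S(\eta_e)$ meets $T_v$. This is the average, over the $p$ points of $\Lambda_e$, of a function $\mathbb F_p^2\to[0,1]$ with mean $\beta(v)$.

As the frame varies, the second components of these $p$ points are uniform and pairwise independent. Hence

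$$\mathbb E\,\beta_e=\beta(v),\qquad\operatorname{Var}\beta_e\le\beta(v)/p.$$

Since $\beta(v)<1/2$, Chebyshev's inequality gives $\Pr[\beta_e>3/4]\le16\beta(v)/p$. The probability that $S(\eta_e)$ meets $T_v$ for all $g$ ears of a given gadget is therefore

$$\mathbb E\prod_e\beta_e\le\beta(v)\left(\frac{16g}{p}+\Bigl(\frac34\Bigr)^{g-1}\right).$$

Sum this over the $2k$ gadgets and over the topmost unpopular nodes, which are pairwise incomparable. By Eq. 8 and the choice of $g$ and $p$, the sum is at most $1/4$. By Lemma 4.1, some good monomial avoids all these events.

For this monomial the locations $v_e$ are distinct, so $v_e\in S(\eta_e)$. No gadget can therefore have all its locations below one unpopular node. Thus $\psi$ maps the root of every gadget to a popular node.

By Lemma 4.2, $\psi$ embeds a copy of $Y_0$ in the tree of popular nodes. This contradicts the choice of $Y_0$. Hence $\mathrm{supp}(T)\ge Us/4$. The second inequality of the theorem follows from $u(k)\ge k^{\alpha-o(1)}$ and $d=O(k\log k)$. Q.E.D.

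Theorems 4.1 and 4.2 together give the following.

**Corollary 4.1** *Over explanation graphs of rank at most $d$, the worst-case ratio of the least possible $\mathrm{supp}(T)$ to the number of rules is $d^{\alpha+o(1)}$. The lower bound already holds for graphs of size polynomial in $d$, where the same exponent also governs $\mathrm{tab}(T)$.*

## 5 Conclusion

Sato's theorems and Theorem 3.1 show that BP and generalized IO computation are instances of each other. For a fixed PCFG, passing to a BN with full tables keeps the cubic bound. In general, explanation graphs gain a factor $d^{\alpha+o(1)}$ over junction trees in the worst case, and no more. We have identified $\alpha$ with the exponent of universal trees but have not determined its numerical value. The bound of Theorem 3.2 is asymptotic, and its constant depends on the grammar.

A case-factor diagram [McAllester *et al.*, 2004] is an explanation graph in the sense of Section 2.2: a case node gives two rules and a factor node gives one. Theorem 3.1 therefore also identifies its inside-outside algorithm with BP, a relationship that Sato left open.

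Apart from the polynomial simulations cited in the introduction, the closest work links the two frameworks by restricting or extending one of them. Zhang *et al.* [2025] turn structured-decomposable circuits into tree BNs, but PCFG charts are not in that class. Zhao *et al.* [2015] turn sum-product networks into BNs whose tables are decision diagrams. Smith and Eisner [2008] run IO inside a global factor, and Chiang and Riley [2020] extend factor graphs with a grammar. Eaton [2022] recovers backpropagation from loopy BP.

In our lower bound, the exchange argument and the passage to lowest-degree terms follow Jerrum and Snir [1982]. The reading of a tree decomposition from a monotone computation appears in Komarath *et al.* [2022].

## References

[Baker, 1979] J. K. Baker. Trainable grammars for speech recognition. In *Proc. Spring Conference of the Acoustical Society of America*, 1979.

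[Burckel *et al.*, 2014] S. Burckel, E. Gioan, and E. Thomé. Computation with no memory, and rearrangeable multicast networks. *Discrete Mathematics and Theoretical Computer Science*, 2014. arXiv:1310.5380.

[Capelli *et al.*, 2012] F. Capelli, A. Durand, and S. Mengel. The arithmetic complexity of tensor contractions. arXiv:1209.4865, 2012.

[Chiang and Riley, 2020] D. Chiang and D. Riley. Factor graph grammars. In *Proc. NeurIPS*, 2020.

[Eaton, 2022] F. Eaton. Belief propagation generalizes backpropagation. arXiv:2210.00610, 2022.

[Gawrychowski and Łopuszański, 2017] P. Gawrychowski and J. Łopuszański. Better labeling schemes for nearest common ancestors through minor-universal trees. arXiv:1707.06011, 2017.

[Gottlob *et al.*, 2001] G. Gottlob, N. Leone, and F. Scarcello. The complexity of acyclic conjunctive queries. *Journal of the ACM*, 48(3), 2001.

[Hrubeš *et al.*, 2010] P. Hrubeš, A. Wigderson, and A. Yehudayoff. Relationless completeness and separations. In *Proc. CCC*, 2010.

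[Jerrum and Snir, 1982] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3), 1982.

[Komarath *et al.*, 2022] B. Komarath, A. Pandey, and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. In *Proc. ICALP*, 2022.

[Lipton and Sedgewick, 1981] R. J. Lipton and R. Sedgewick. Lower bounds for VLSI. In *Proc. STOC*, 1981.

[McAllester *et al.*, 2004] D. McAllester, M. Collins, and F. Pereira. Case-factor diagrams for structured probabilistic modeling. In *Proc. UAI*, 2004.

[Mengel, 2011] S. Mengel. Characterizing arithmetic circuit classes by constraint satisfaction problems. In *Proc. ICALP*, 2011.

[Pynadath and Wellman, 1996] D. V. Pynadath and M. P. Wellman. Generalized queries on probabilistic context-free grammars. In *Proc. AAAI*, 1996.

[Sato, 2007] T. Sato. Inside-outside probability computation for belief propagation. In *Proc. IJCAI*, 2007.

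[Sato and Kameya, 2001] T. Sato and Y. Kameya. Parameter learning of logic programs for symbolic-statistical modeling. *Journal of Artificial Intelligence Research*, 15, 2001.

[Smith and Eisner, 2008] D. A. Smith and J. Eisner. Dependency parsing by belief propagation. In *Proc. EMNLP*, 2008.

[Smyth *et al.*, 1997] P. Smyth, D. Heckerman, and M. Jordan. Probabilistic independence networks for hidden Markov probability models. *Neural Computation*, 9(2), 1997.

[Valiant *et al.*, 1983] L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12(4), 1983.

[Zhang *et al.*, 2025] H. Zhang, B. Wang, M. Arenas, and G. Van den Broeck. Restructuring tractable probabilistic circuits. In *Proc. AISTATS*, 2025.

[Zhao *et al.*, 2015] H. Zhao, M. Melibari, and P. Poupart. On the relationship between sum-product networks and Bayesian networks. In *Proc. ICML*, 2015.
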